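# Discrimination in online markets: Short proofs and the exact range of the welfare theorem

Claude

*Autonomous unpublished manuscript*

In Appendix A, we describe the market of Monachou and Ashlagi [9] and state the results. Appendices B and C contain the proofs for uniform and directed matching. Appendix D proves one elementary lemma, and Appendix E discusses earlier work. Theorems are numbered as in [9], and no proof relies on a cited result.

The headline result of [9], Theorem 1, asserts for every discount factor $\delta$ and lifetime $K$ that minority workers have lower welfare. **It cannot be proved at that strength, because it is false.** We show that it holds in all admissible markets exactly when $\delta+\dots+\delta^{K-1}\le1$. In that range, a single coupling proves it. We prove the learning result, Theorem 2, **at full strength**, replacing stochastic approximation by a second-moment bound. The policy result, Theorem 3, needs the same correction as Theorem 1. We treat it in the regime where [9] constructs its equilibrium.

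## A Large Markets

### A.1 Large market setting

We take the model and the claims from the supplement of [9].¹

**Workers and employers.** In each period, masses $\lambda_A,\lambda_B>0$ of majority and minority workers arrive, together with masses $\lambda_N,\lambda_D>0$ of non-discriminating and discriminating employers. The two sides have equal total mass, and everyone stays for $K$ periods. A worker has skill $Q\in\{H,L\}$. Under *uniform matching* (UM), his employer in each period independently has type $D$ with probability $\alpha=\lambda_D/(\lambda_N+\lambda_D)$.

**Beliefs, hiring and reviews.** Fix $0<G_0<N_0$ and $\beta\in(0,1)$, and put $q_0=G_0/N_0$. If a worker has $n$ reviews, of which $G$ are good, an employer of type $e$ has belief

$$q^e=\frac{G+G_0^e}{n+N_0}.\tag{A.1}$$

Here $G_0^e=\beta G_0$ if $e=D$ and the worker is in the minority, and $G_0^e=G_0$ otherwise.

In period $k$, the worker is hired ($m_k=1$, otherwise $m_k=0$) if and only if $A_k+\mu_P+q^e\ge0$. A hire is reviewed with probability $\eta\in(0,1]$. The review is good if and only if $A_k+\mathbf 1_{\{Q=H\}}+P_k\ge0$. The shocks $A_k,P_k$ are independent copies of independent variables $A,P$, and $\mu_P=\mathbb E P$.

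**Assumption 1.** *The CDFs $F_A,F_P$ are continuous, and are strictly increasing on their supports $[\underline a,\bar a]$ and $[\underline p,\bar p]$. Moreover,*

$$\underline a+\mu_P+q_0<0\le\bar a+\mu_P,\qquad \bar a+1+\underline p<0<\underline a+\bar p .$$

In particular, an employer with a positive belief hires with positive probability.

**Welfare.** For $\delta\in(0,1)$, the welfare of a worker of group $c$ and the discrimination gap are

$$W_Q^c(K)=\mathbb E\Big(\sum_{k=1}^K\delta^km_k\;\Big|\;c,Q\Big),\qquad d(Q,K)=W_Q^A(K)-W_Q^B(K).$$

We write $S_K=\delta+\dots+\delta^{K-1}$, with $S_1=0$.

¹ We did not have the main text of [9]. The welfare formula is our reading of the supplement's proof of Theorem 1. Assumption 1 is taken from its footnote 6 and Lemma D.4. The footnote prints $\underline a+\mu_P+q_0\ge0$, whereas the lemma requires the sign used here. Our counterexample covers both readings.

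### A.2 Steady state and results

**Theorem 1.** *Under UM, the market has a unique steady state, and the following hold there.*

*(i) If $\eta S_K\le1$, then $d(Q,K)>0$ for both $Q$. This covers every $K$ when $\delta\le1/(1+\eta)$.*

*(ii) If $S_{K_0}>1$, then for either $Q$ there is a market satisfying Assumption 1 in which $d(Q,K)<0$ for all $K\ge K_0$ and all $\alpha\in(0,1)$. One can take $\eta=1$, or any $\eta$ close enough to $1$.*

For $q\in(0,1]$, the probability that a review written under belief $q$ is good is

$$\varphi_Q(q)=\mathbb P\big(A+\mathbf 1_{\{Q=H\}}+P\ge0\;\big|\;A+\mu_P+q\ge0\big).$$

**Theorem 2.** *Let $K=\infty$. For a worker of either group, the beliefs of both employer types converge almost surely to the unique fixed point $q_\infty(Q)$ of $\varphi_Q$. This limit does not depend on the group or the priors, and $q_\infty(H)>q_\infty(L)$.*

Theorem 3 is stated in Appendix C, after the policy is defined.

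## B Proofs for Uniform Matching

Fix $Q$. Let $w(x)$ be the welfare of a minority worker whose employer in each period independently has type $D$ with probability $x$. Under UM,

$$d(Q,K)=w(0)-w(\alpha).\tag{B.1}$$

**The coupling.** For $0\le x<y\le1$, give two such workers the same shocks $A_k,P_k$, the same review coins $R_k\sim\mathrm{Bernoulli}(\eta)$, and the same uniform variables $V_k\in[0,1]$, all independent. The $x$-worker meets type $D$ when $V_k<x$, and the $y$-worker does so when $V_k<y$. Their hiring indicators are $m_k^x$ and $m_k^y$.

**Lemma B.1.** *If $\eta S_K\le1$, then $w$ is strictly decreasing.*

*Proof.* Call period $k$ a *split* if the two workers' review counts have always agreed before it and exactly one of them is hired in it. Since $q^D<q^N$, the one hired is the $x$-worker, who gains $\delta^k$.

The counts separate at the first split with $R_k=1$. All beliefs are at least $\underline q=\beta G_0/(K+N_0)$, so the $x$-worker can lose a later period $j$ only if $A_j+\mu_P+\underline q<0$. Therefore

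$$\sum_{k=1}^K\delta^k(m_k^x-m_k^y)\ \ge\ \sum_{k=1}^K\mathbf 1_{\{k\text{ is a split}\}}\Big(\delta^k-R_k\sum_{j=k+1}^K\delta^j\,\mathbf 1_{\{A_j+\mu_P+\underline q<0\}}\Big).$$

Each bracket is independent of the indicator in front of it. With $\rho=\mathbb P(A+\mu_P+\underline q<0)<1$, taking expectations gives

$$w(x)-w(y)\ \ge\ (1-\rho\eta S_K)\sum_{k=1}^K\delta^k\,\mathbb P(k\text{ is a split}).$$

The first factor is positive. So is the sum, because period 1 is a split with probability

$$(y-x)\big[F_A(-\mu_P-\beta q_0)-F_A(-\mu_P-q_0)\big]>0.\qquad\square$$

Outside this range, a rejection can help the worker by sparing him a bad first review.

**Lemma B.2.** *If $S_{K_0}>1$, there is a market satisfying Assumption 1 in which $w$ is strictly increasing for every $K\ge K_0$.*

*Proof.* Take $G_0=1$, $N_0=2$, $\beta=0.8$, a small $\epsilon\in(0,1/2)$, and $\eta\in[1-\epsilon^2,1]$. Draw the shocks from the following mixtures.

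| Variable | Component | Probability | Uniform on |
|---|---|---|---|
| $-A$ | lenient | $1-\epsilon-\epsilon^2$ | $[0.35,0.38]$ |
| $-A$ | strict | $\epsilon$ | $[0.45,0.48]$ |
| $-A$ | background | $\epsilon^2$ | $[-1,1]$ |
| $P+\mathbf 1_{\{Q=H\}}$ | ordinary | $1-\epsilon^2$ | $[0.40,0.43]$ |
| $P+\mathbf 1_{\{Q=H\}}$ | background | $\epsilon^2$ | $J$ |

Choose the midpoint of the interval $J$ so that $\mu_P=0$, and then its length so that $J\supseteq[-3,3]$. Assumption 1 holds.²

Call the first $k$ periods *regular* if they contain at most one strict employer, no background draw and no $R_j=0$. Regularity fails with probability at most $\big(\binom k2+3k\big)\epsilon^2\le3k^2\epsilon^2$.

In regular periods, a lenient employer who hires writes a good review, and a strict one writes a bad review. An employer hires when her belief is at least $-A$. There are three cases for a minority worker.

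- *The first employer is lenient.* She hires, since her belief is at least $0.4$. Beliefs are then at least $0.6$ until a strict employer writes a review, and at least $0.45$ afterwards. The worker is hired in all $k$ periods.
- *The first employer is strict and of type $N$.* She hires, since her belief is $0.5$. Her review lowers all beliefs to at most $1/3$. The worker is hired in period 1 only.
- *The first employer is strict and of type $D$.* She rejects, since her belief is $0.4$. The remaining employers are lenient, and the worker is hired in periods $2,\dots,k$.

Let $I$ indicate that the first employer is strict and $V_1\in[x,y)$, so $\mathbb EI=(y-x)\epsilon$. Put $\sigma_1=-1$ and $\sigma_k=1$ for $k\ge2$. By the three cases, the identity

$$m_k^y-m_k^x=\sigma_kI$$

holds when the first $k$ periods are regular. It also holds when none of $V_1,\dots,V_k$ lies in $[x,y)$, since both sides then vanish. Regularity is independent of the $V_j$. So the identity fails with probability at most $3k^2\epsilon^2\cdot k(y-x)$, and its sides never differ by more than $2$. Summing with weights $\delta^k$,

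$$w(y)-w(x)\ \ge\ (y-x)\,\epsilon\Big[\delta(S_K-1)-6\epsilon\sum_{k=1}^Kk^3\delta^k\Big].\tag{B.2}$$

Since $S_K\ge S_{K_0}>1$ and $\sum_{k\ge1}k^3\delta^k<\infty$, one small $\epsilon$ makes the bracket positive for all $K\ge K_0$. $\square$

For example, with $K=3$, $\delta=0.9$ and $\epsilon=10^{-3}$, the bracket exceeds $0.639-0.163>0$.

² For the other reading in footnote 1, replace $[-1,1]$ by $[-1,1/2]$. The proof is unchanged.

**Proof of Theorem 1.** Under UM, the law of a worker's history depends only on his age, group and skill. Hence, from any initial state, the masses of worker histories take fixed values after $K$ periods. Employers who arrive afterwards sample workers from this fixed distribution, so the masses of employer histories are fixed after $K$ more periods. The state reached does not depend on the initial state, so it is the unique steady state. Parts (i) and (ii) follow from (B.1) and Lemmas B.1 and B.2. $\square$

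**Proof of Theorem 2.** By Lemma D.1, $\varphi=\varphi_Q$ is nonincreasing and has a unique fixed point $q_*=q_\infty(Q)$, and $q_\infty(H)>q_\infty(L)$.

Between reviews, both beliefs are constant and positive, so another review arrives almost surely. We may therefore index time by the number $n$ of reviews. Let $G(n)$ count the good ones among the first $n$, and put $X_n=G(n)-nq_*$. By (A.1), the beliefs after $n$ reviews satisfy

$$q_n^e-q_*=\frac{X_n+c_e}{n+N_0},\qquad\text{where } c_e=G_0^e-q_*N_0\in[-N_0,N_0].\tag{B.3}$$

It suffices to show that $X_n/n\to0$ almost surely.

Since $\varphi$ is nonincreasing and fixes $q_*$, (B.3) gives $(X_n+c_e)(\varphi(q_n^e)-q_*)\le0$. Hence $X_n(\varphi(q_n^e)-q_*)\le N_0$ for both $e$. Given the first $n$ reviews, the probability $p_n$ that the next one is good is a weighted average of $\varphi(q_n^N)$ and $\varphi(q_n^D)$, as one sees by conditioning on its date and its author's type. Thus $X_n(p_n-q_*)\le N_0$. Since $|X_{n+1}-X_n|\le1$,

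$$\mathbb EX_{n+1}^2\ \le\ \mathbb EX_n^2+2\,\mathbb E\big[X_n(p_n-q_*)\big]+1\ \le\ \mathbb EX_n^2+2N_0+1.$$

So $\mathbb EX_n^2\le(2N_0+1)n$. The series $\sum_{j\ge1}(X_{j^2}/j^2)^2$ therefore has finite expectation, and $X_{j^2}/j^2\to0$ almost surely. For $j^2\le n<(j+1)^2$ we have $|X_n-X_{j^2}|\le2j$, so $X_n/n\to0$ almost surely. $\square$

## C Proofs for Directed Matching

**The DM policy.** A mass $m$ of each minority cohort, chosen at random, spends its life in a *learning pool*. These workers are matched uniformly to a pool of employers of mass $Km$. We take $0<Km\le\min\{\lambda_A,\lambda_B\}$.

For each pool employer, the platform tracks the posterior log-odds of type $D$, starting from $l_1=\log(\lambda_D/\lambda_N)$. When they exceed $\theta_D$, she is labelled $D$, leaves the pool, and meets only majority workers from then on. New arrivals replace employers who are labelled or whose life ends. All other agents outside the pool are matched uniformly.

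The policy of [9] also labels an employer $N$ when her log-odds fall below $-\theta_N$. As in the construction in [9, Lemma C.2], we take $\theta_N$ so large that this cannot happen within $K$ periods. We make no claim about smaller $\theta_N$.

Rejecting a worker with no reviews raises the log-odds by

$$\ell=\log\frac{F_A(-\mu_P-\beta q_0)}{F_A(-\mu_P-q_0)}>0.$$

**Theorem 3.** *Let $\theta_D\ge l_1$ and $K>1+(\theta_D-l_1)/\ell$. Then DM has a steady state. In every steady state:*

*(i) if $\eta S_K\le1$, then $d_{\rm DM}(Q,K)<d_{\rm UM}(Q,K)$;*

*(ii) in the market of Lemma B.2, with $K\ge K_0$, DM lowers minority welfare, so $d_{\rm DM}(Q,K)>d_{\rm UM}(Q,K)$.*

*Proof.* Suppose that a constant share $x$ of pool employers has type $D$. This determines the distribution of pool workers, and hence the expected time $t_e(x)\in[1,K]$ that a type-$e$ employer spends in the pool:

$$t_e(x)=K-\sum_h(K-|h|)\,\mathbb P_x(h\mid e).$$

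Here $h$ ranges over the finitely many employer histories at which a label is first assigned, and $|h|$ is the number of decisions in $h$. Each term is a polynomial in $x$.

Every such $h$ of positive probability has $\mathbb P_x(h\mid D)>\mathbb P_x(h\mid N)$, since its log-odds exceed $l_1$. At least one has $|h|<K$, since rejecting $K-1$ newcomers crosses the threshold. Thus $t_D(x)<t_N(x)$, and the resulting share of type $D$ in the pool is

$$F(x)=\frac{\alpha t_D(x)}{\alpha t_D(x)+(1-\alpha)t_N(x)}\in(0,\alpha).$$

Steady states correspond to solutions of $F(x)=x$, with employer inflow $Km/(\alpha t_D+(1-\alpha)t_N)$. The intermediate value theorem gives a solution, and every solution lies in $(0,\alpha)$. The inflow is at most $Km\le\lambda_A$. So new employers suffice to refill the pool, and majority workers suffice to absorb the labelled employers.

Unlabelled employers outside the pool were never in it, so a share $\alpha$ of them has type $D$. Majority welfare does not depend on the matching. Hence

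$$d_{\rm UM}(Q,K)-d_{\rm DM}(Q,K)=\frac m{\lambda_B}\big(w(x)-w(\alpha)\big),$$

and Lemmas B.1 and B.2 give the two signs. $\square$

The gap is signed, as in [9]. In case (ii) it is negative under both policies.

## D Auxiliary Lemma

**Lemma D.1.** *The function $\varphi_Q$ is nonincreasing and has a unique fixed point $q_\infty(Q)\in(0,1)$. Moreover, $q_\infty(H)>q_\infty(L)$.*

*Proof.* Let $s_Q(a)=1-F_P(-a-\mathbf 1_{\{Q=H\}})$. This function is increasing, and Assumption 1 gives $0<s_L<s_H<1$ on $[\underline a,\bar a]$. We have

$$\varphi_Q(q)=\mathbb E\big(s_Q(A)\mid A\ge-\mu_P-q\big).$$

Raising $q$ adds only smaller values to this average, so $\varphi_Q$ is nonincreasing. It is continuous because $A$ has no atoms, and its values lie in $[s_Q(\underline a),s_Q(\bar a)]\subset(0,1)$. So $\varphi_Q(q)-q$ is continuous, strictly decreasing, positive near $0$ and negative at $1$. It has exactly one zero. Since $\varphi_H>\varphi_L$, the zero is larger for $H$. $\square$

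## E Extensions and Earlier Work

### E.1 Learning from reviews

The only earlier proof of Theorem 2 that we know is that of [9], which adapts an argument of Besbes and Scarsini [3]. It invokes a stochastic approximation theorem from [2], in one dimension for majority workers and in two for minority workers. The majority case is also an instance of the urn theorem of Hill, Lane and Sudderth [6]. On both routes, the quoted theorem supplies the convergence.

Our proof centers the count of good reviews instead of the beliefs. The priors then become bounded offsets in (B.3), so one scalar inequality handles both groups and both employer types, with no step sizes or martingale convergence theorem. The ingredients are classical. Second-moment recursions go back to Robbins and Monro [10], and passing to square indices is Rajchman's proof of the strong law (see [5, Section 5.1]).

**Rates and other policies.** The bound on $\mathbb EX_n^2$ and (B.3) give the explicit rate

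$$\mathbb E\big(q_n^e-q_\infty(Q)\big)^2\le\frac{4N_0+2}{n+N_0}.$$

The proof never uses the weights in $p_n$. Theorem 2 and this rate therefore hold under any policy that matches the worker in every period without seeing the current or future shocks.

### E.2 Welfare

The sketch of Theorem 1 in [9] uses backward induction for small $\delta$ and then rescales the inequalities to reach all $\delta$. The rescaling step fails. The gap is a polynomial in $\delta$, and in the market of Lemma B.2 its coefficients have both signs.

Coupling two processes until they separate, as in Lemma B.1, is a standard device [8]. Charging the difference in value to individual decisions resembles the performance difference lemma of Kakade and Langford [7].

The counterexample rests on the selection effect studied in [1, 3]: beliefs determine who hires, and hence which reviews are written. Bohren, Imas and Rosenberg [4] show that discrimination can reverse when Bayesian evaluators correct for the bias of others, and [9] raises the possibility of a reversal with Bayesian employers. Lemma B.2 shows that lifetime welfare can reverse already under the naive rule (A.1), although minority workers never receive a higher belief than majority workers with the same reviews.
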